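# Effective sample sizes for plug-in estimation of Wasserstein distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein distances are often estimated from Markov chain output, while their statistical theory mostly assumes independent samples. We determine how many independent samples a chain is worth. For any target on a Polish metric space, the worst expected Wasserstein error of $n$ steps of a chain with spectral gap $\gamma$ is that of $\lceil\gamma n\rceil$ independent draws, up to constants depending only on the order of the distance. For any square-integrable cost, thinning by $O(\log n)$ relaxation times makes the law of the plug-in estimator polynomially close to its law under independence. Neither result involves the dimension. Finally, we find the first-order bias of the plug-in estimator of the squared 2-Wasserstein distance in dimension $d\ge5$. It depends on the two chains only through their local acceptance rates $a$ and $b$, and the effective sample size is $n/(1/a+1/b-1)$.

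*Keywords:* Wasserstein distance, effective sample size, Markov chain Monte Carlo, spectral gap, random matching

## 1 Introduction

Wasserstein distances offer an interpretable measure of the error made by Bayesian computation methods. They are usually estimated by solving an optimal transport problem between two samples, and these samples often come from Markov chain Monte Carlo (MCMC).

We are motivated by the centered estimators of Papp and Sherlock (2022), which subtract one plug-in estimator from another so that the biases nearly cancel. Their guarantees assume independent samples. For MCMC samples, those authors suggest that the bias is governed by the smaller of the two effective sample sizes (ESSes), and they advise thinning until the ESSes agree. This raises two questions: (i) does an ESS control the plug-in estimator, and (ii) which feature of the chains determines its bias?

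The usual ESS describes a single average, whereas a transport cost is a supremum of many averages. A spectral gap does not control such suprema in general. For instance, an $n$-step random walk on a very large bounded-degree expander stays inside one ball of radius $n$, while $n$ independent draws typically place at most one point in every such ball.

We show that optimal transport is an exception, and we answer both questions. For (i), the spectral gap provides an ESS that is valid at every sample size and in every dimension, and that is sharp in the worst case for every target (Theorem 1). Logarithmic thinning then reproduces the whole law of the independent-sample estimator (Theorem 2). For (ii), an exact identity quantifies the effect of repeated states (Theorem 3). In fixed dimension $d\ge5$, repeated states are the only form of dependence that affects the first-order bias (Theorem 4).

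Section 2 sets out the framework and recalls two results on independent samples. Section 3 states the main results, and Section 4 applies them to centered estimators. Section 5 lists what remains open. All proofs are in the appendix.

## 2 Plug-in estimation from Markov chains

For measures $\alpha,\alpha'$ of equal mass on Polish spaces and a measurable cost $c$, let
$$\mathcal T_c(\alpha,\alpha')=\inf_{\pi\in\Gamma(\alpha,\alpha')}\int c\,d\pi,$$
where $\Gamma(\alpha,\alpha')$ is the set of couplings. When $c$ is the $p$-th power of the metric, this is $\mathcal W_p^p$. Throughout, we assume:

**(A0)** $(X_t)$ and $(Y_t)$ are independent stationary Markov chains, with kernels $P,P'$ and marginals $\mu,\nu$.

We write $\mu_n=\frac1n\sum_{t=1}^n\delta_{X_t}$ and $\nu_n=\frac1n\sum_{t=1}^n\delta_{Y_t}$. The plug-in estimator is $\mathcal T_c(\mu_n,\nu_n)$. A circle denotes independent sampling, so that $\mu_k^\circ$ is the empirical measure of $k$ independent draws from $\mu$. We set
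$$\tau_k=\mathbb E\,\mathcal T_c(\mu_k^\circ,\nu_k^\circ).$$

### 2.1 Spectral gaps

Let $\Pi h=\mu(h)$ and let $\lambda(P)=\|P-\Pi\|$ be the operator norm on $L^2(\mu)$. The spectral gap $\gamma(P)$ is the largest $\gamma\in[0,1]$ such that
$$\langle h,(I-P)h\rangle\ge\gamma\operatorname{Var}_\mu(h)\quad\text{for all real }h\in L^2(\mu).$$
We have $\gamma(P)\ge1-\lambda(P)$. Reversibility is never required.

The *sticky chain* with rate $a\in(0,1]$ has kernel $(1-a)I+a\Pi$. It draws a fresh state from $\mu$ with probability $a$ and otherwise repeats its state, so its gap is at least $a$. The fresh draws divide $\{1,\dots,n\}$ into *blocks*.

### 2.2 Independent samples

We use two known results. The first is the averaging identity of Xu (2026, Theorem 2). Let $\alpha$ be a probability measure, let $y_1,\dots,y_k$ be points, not necessarily distinct, with $c(\cdot,y_j)\in L^1(\alpha)$, and let $D$ be uniform on the probability simplex. Then
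$$\mathbb E\,\mathcal T_c\Big(\alpha_k^\circ,\frac1k\sum_j\delta_{y_j}\Big)=\mathbb E\,\mathcal T_c\Big(\alpha,\sum_jD_j\delta_{y_j}\Big).\tag{1}$$

For the second, let $\mu=\nu$ be uniform on $[0,1]^d$ with $d\ge5$, and let $\ell(u)$ be the distance from $u$ to the boundary of the cube. There is a constant $\beta_d\in(0,\infty)$ such that
$$k^{2/d}\tau_k\to\beta_d\quad\text{for both}\quad c=\|u-u'\|^2\quad\text{and}\quad c=\|u-u'\|^2\wedge\{\ell(u)^2+\ell(u')^2\}.\tag{2}$$
The two limits exist by Barthe and Bordenave (2013). Xu (2026, Section 1.5) proved that they are equal, building on Huesmann, Goldman and Trevisan (2024); see also Huesmann and Wachtel (2026).

## 3 Effective sample sizes

### 3.1 The worst case over chains

Theorem 1 establishes that $n$ steps of a chain are worth at least $\gamma n$ independent draws, up to a constant factor in the error.

**Theorem 1.** *For each $p\ge1$ there are constants $0<c_p\le C_p<\infty$ with the following property. For every Polish metric space, every $\mu$ with finite $p$-th moment, every $\gamma\in(0,1]$ and every $n\ge1$,*
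$$c_p\,\mathbb E\,\mathcal W_p^p\big(\mu^\circ_{\lceil\gamma n\rceil},\mu\big)\le\sup_{P:\,\gamma(P)\ge\gamma}\mathbb E\,\mathcal W_p^p(\mu_n,\mu)\le C_p\,\mathbb E\,\mathcal W_p^p\big(\mu^\circ_{\lceil\gamma n\rceil},\mu\big),$$
*where the supremum is over $\mu$-invariant kernels.*

Every upper bound on $\mathbb E\,\mathcal W_p^p(\mu_k^\circ,\mu)$ therefore transfers to chains with a spectral gap, however it was proved. This includes bounds in critical dimensions, bounds that adapt to intrinsic dimension, and bounds on function spaces.

For two distinct measures, the smaller ESS controls the bias.

**Corollary 1.** *Let $\mu,\nu$ be absolutely continuous on $\mathbb R^d$ with finite second moments. Let $T$ be the optimal transport map from $\mu$ to $\nu$, and let $\rho$ be the law of $\{X+T(X)\}/2$ for $X\sim\mu$. If both gaps are at least $\gamma>0$, then for a universal constant $C$,*
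$$0\le\mathbb E\,\mathcal W_2^2(\mu_n,\nu_n)-\mathcal W_2^2(\mu,\nu)\le C\,\mathbb E\,\mathcal W_2^2\big(\rho^\circ_{\lceil\gamma n\rceil},\rho\big).$$

### 3.2 Thinning

Centering relies on the cancellation of two biases, so it calls for a comparison that is two-sided and loses no constant factor.

**Theorem 2.** *Let $c$ have variance $\sigma^2<\infty$ under $\mu\otimes\nu$, and let $\lambda=\lambda(P)\vee\lambda(P')$. The Markov and independent-sample estimators can be coupled so that*
$$\mathbb E\,\big|\mathcal T_c(\mu_n,\nu_n)-\mathcal T_c(\mu_n^\circ,\nu_n^\circ)\big|\le9\,\sigma n\lambda^{1/6}.$$

Keeping every $s$-th state replaces $\lambda$ by at most $\lambda^s$. For $n$ retained states, the error is thus at most $9\sigma n^{-A}$ once $s\ge6(A+1)\log n/(1-\lambda)$.

The samples themselves need not resemble independent ones. For a Gaussian autoregression on an infinite-dimensional Hilbert space, with any nonzero scalar coefficient, the law of two consecutive states is singular with respect to $\mu\otimes\mu$.

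An unthinned sample is an average of thinned ones, so joint convexity of $\mathcal T_c$ also gives
$$\mathbb E\,\mathcal T_c(\mu_{ks},\nu_{ks})\le\tau_k+9\,\sigma k\lambda^{s/6}\qquad\text{for all }k,s\ge1.\tag{3}$$

### 3.3 An exact effective sample size

For sticky chains, the ESS is a random variable whose law does not depend on the cost or the targets.

**Definition 1.** Run sticky chains with rates $a$ and $b$ for $n$ steps. Choose uniformly at random as many distinct times in $\{1,\dots,n\}$ as the second chain has blocks. Let $R$ be the number of blocks of the first chain that contain a chosen time.

**Theorem 3.** *Let $c\in L^1(\mu\otimes\nu)$. Then:*

*(i) For sticky chains with rates $a,b$, we have $\mathbb E\,\mathcal T_c(\mu_n,\nu_n)=\mathbb E[\tau_R]$.*

*(ii) For any chains with $P(x,\cdot)\ge a\mu$ and $P'(y,\cdot)\ge b\nu$ for all $x,y$, we have $\mathbb E\,\mathcal T_c(\mu_n,\nu_n)\le\mathbb E[\tau_R]$.*

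*(iii) $R/n\to(1/a+1/b-1)^{-1}$ in probability. Deviations of any fixed size have exponentially small probability, uniformly over $a,b$ bounded away from zero.*

The limit in (iii) lies between $(a\wedge b)/2$ and $a\wedge b$. It equals $a\wedge b$ when one of the samples is independent.

### 3.4 Analysis of the bias

We now specialize to the squared Euclidean cost and impose two assumptions.

**(A1)** $\mu,\nu$ have densities $f,g$ on $\mathbb R^d$, where $d\ge5$, and finite moments of some order $q>2d/(d-2)$.

**(A2)** $\lambda(P)\vee\lambda(P')<1$, and almost surely neither chain returns exactly to a state that it has left.

For reversible chains, the first part of (A2) follows from geometric ergodicity (Roberts and Rosenthal, 1997). The second part holds for Metropolis–Hastings algorithms with atomless proposals, and for Gibbs samplers with atomless conditionals. The *acceptance rates* are
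$$a(x)=1-P(x,\{x\}),\qquad b(y)=1-P'(y,\{y\}).$$

**Theorem 4.** *Under (A1) and (A2), with $T$ the optimal transport map from $\mu$ to $\nu$,*
$$n^{2/d}\big\{\mathcal W_2^2(\mu_n,\nu_n)-\mathcal W_2^2(\mu,\nu)\big\}\longrightarrow\beta_d\int\frac{\theta(x)^{2/d}}{\{f(x)\,g(Tx)\}^{1/d}}\,d\mu(x)$$
*in $L^1$, where*
$$\theta(x)=\frac1{a(x)}+\frac1{b(Tx)}-1.$$

No smoothness of the densities or of $T$ is needed. Independent samples have $\theta=1$, so $n/\theta(x)$ is a local ESS. A chain that satisfies (A2) and always moves has the same first-order bias as independent sampling, however strongly it is autocorrelated.

## 4 Centered estimators with MCMC samples

### 4.1 When is $U$ conservative?

Let $\bar\mu_n$ come from an independent copy of $(X_t)$. Papp and Sherlock (2022) propose
$$U=\mathcal W_2^2(\bar\mu_n,\nu_n)-\mathcal W_2^2(\bar\mu_n,\mu_n).$$
For independent samples from absolutely continuous laws, their Theorem 1(i) gives $\mathbb E[U]\ge\mathcal W_2^2(\mu,\nu)$ whenever the optimal map from $\nu$ to $\mu$ is a contraction. Applying Theorems 2 and 4 to each term of $U$ gives the following.

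**Corollary 2.** *(i) Let $\mu,\nu$ be absolutely continuous with finite fourth moments, and suppose that the contraction condition holds. Let $\sigma,\bar\sigma$ be the standard deviations of the cost under $\mu\otimes\nu$ and $\mu\otimes\mu$. Then*
$$\mathbb E[U]\ge\mathcal W_2^2(\mu,\nu)-9(\sigma+\bar\sigma)n\lambda^{1/6}.$$

*(ii) Under (A1) and (A2), $n^{2/d}\{U-\mathcal W_2^2(\mu,\nu)\}$ converges in $L^1$ to*
$$\beta_d\int f^{1-2/d}\Big\{\theta^{2/d}\Big(\frac f{g\circ T}\Big)^{1/d}-\Big(\frac2a-1\Big)^{2/d}\Big\}dx.$$

Under contraction we have $f\ge g\circ T$, so the limit is nonnegative if also $b\circ T\le a$. Equalizing the usual ESSes does not suffice.

**Example 1.** Let $\mu=\nu=\mathcal N_d(0,I_d)$ with $d\ge5$. Sample $\mu$ with a sticky chain of rate $a<1$, and $\nu$ with a Gaussian autoregression of coefficient $1-a$. The chains have the same spectral gap, and the same ESS for every linear function. Nevertheless,
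$$n^{2/d}U\to\beta_d\big\{a^{-2/d}-(2/a-1)^{2/d}\big\}\int f^{1-2/d}\,dx<0.$$

### 4.2 Related results

Wasserstein rates for Markov chains were obtained by Boissard and Le Gouic (2014), Fournier and Guillin (2015), Kloeckner (2020) and Riekert (2022). Clozeau and Mattesini (2023) study planar matching with dependent points. These works use the geometry of a particular class of spaces. To our knowledge, Theorem 1 is the first comparison with independent sampling that requires only a spectral gap and holds for every target.

Xu (2026) determines the bias for independent samples from smooth distinct laws in dimension two, and from a common law when $d\ge5$. The reduction to a dual gap in our proof of Theorem 4 also appears there. Kato and Wang (2026) bound the independent-sample bias by matching midpoints.

Theorem 3 is a two-chain extension of (1). It was suggested to us by the relation between triangulations of a product of simplices and the minors of a matrix (Gelfand, Kapranov and Zelevinsky, 1994). Sticky chains are also extremal for Hoeffding bounds (León and Perron, 2004).

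## 5 Discussion

The spectral gap determines the worst-case ESS for Wasserstein error, while the acceptance rates determine the first-order bias. We highlight three questions that we have not resolved.

**General costs.** The ESS in (3) loses a logarithm. Theorem 1 removes it for Wasserstein errors at the price of a constant factor, and Theorem 3 removes it under minorization. We do not know whether a spectral gap alone removes it for every cost.

**Moderate sample sizes.** Theorem 4 describes the regime in which the moves of a chain are much longer than the distances between matched points. In high dimensions this may require very large $n$, and the usual ESS may well be the better guide before then.

**Low dimensions.** For $d\le4$, the $n^{-1/2}$ fluctuations of ergodic averages are not negligible against $n^{-2/d}$, and Theorem 4 needs a different formulation.

## Appendix A: Analysis for Section 3

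### A.1 Proof of Theorem 1

The idea is to project the chain onto $k$ auxiliary points, and to compare the resulting weights with exponential weights in the convex order. We require three lemmas. The first is a Bernstein bound of the type proved by Lezaud (1998).

**Lemma 1.** *Let $\gamma(P)\ge\gamma>0$, $\mu(h)=0$ and $\|h\|_\infty\le\gamma/2$. Then*
$$\mathbb E\exp\sum_{t=1}^nh(X_t)\le\exp\{4n\mu(h^2)/\gamma\}.$$

*Proof.* Let $\sigma^2=\mu(h^2)$, so that $\mu(e^h)\le1+\sigma^2\le2$. Let $S=e^{h/2}Pe^{h/2}$. For $u\ge0$, put $v=e^{h/2}u$, $m=\mu(v)$ and $s^2=\operatorname{Var}_\mu(v)$. Then
$$\mu(hv^2)\le2m\sigma s+\gamma s^2/2\le\gamma s^2+2\sigma^2m^2/\gamma.$$
Using $1-h\le e^{-h}$ and $m^2\le\mu(e^h)\|u\|^2$,
$$\langle u,Su\rangle\le\mu(v^2)-\gamma s^2\le\mu\{(1-h)v^2\}+2\sigma^2m^2/\gamma\le(1+4\sigma^2/\gamma)\|u\|^2.$$
Since $S$ preserves positivity, its numerical radius satisfies $w(S)\le1+4\sigma^2/\gamma$. The expectation in the lemma equals $\langle e^{h/2},S^{n-1}e^{h/2}\rangle$. The power inequality $w(S^{n-1})\le w(S)^{n-1}$ (Pearcy, 1966) concludes. ∎

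**Lemma 2.** *Let $\xi\in\mathbb R^k$ be centered, with $\mathbb Ee^{\langle v,\xi\rangle}\le e^{8\|v\|_2^2}$ whenever $\|v\|_\infty\le1/8$. Let $Z,Z'$ be independent vectors of independent standard exponentials. For a universal constant $C_0$, there is a coupling such that $\xi=C_0\,\mathbb E[Z-Z'\mid\xi]$.*

*Proof.* The hypothesis gives
$$\mathbb P(|\langle v,\xi\rangle|>u)\le2\exp\{-c\min(u^2/\|v\|_2^2,\ u/\|v\|_\infty)\}.$$
For a finite set $V$, generic chaining therefore bounds $\mathbb E\max_{v\in V}\langle v,\xi\rangle$ by a universal multiple of the chaining functional $\gamma_2(V,\|\cdot\|_2)+\gamma_1(V,\|\cdot\|_\infty)$. By the lower bound of Talagrand (1994) for symmetric exponentials, this functional is at most a universal multiple of $\mathbb E\max_{v\in V}\langle v,Z-Z'\rangle$. Both results are in Talagrand (2014, Sections 2.2 and 10.2). Hence
$$\mathbb E\max_{v\in V}\langle v,\xi\rangle\le\mathbb E\max_{v\in V}\langle v,C_0(Z-Z')\rangle.\tag{4}$$

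We upgrade (4) by the tensorization argument used in the Gaussian case by Liu (2025) and van Handel (2025). Let $F(x)=\max_{i\le m}\{\langle v_i,x\rangle-u_i\}$, let $i(x)$ be the first maximizer, and put $\bar u=\mathbb Eu_{i(\xi)}$. The concatenation of $N$ independent copies $\xi^1,\dots,\xi^N$ satisfies the hypothesis in $\mathbb R^{kN}$. Apply (4) to it, with
$$V=\Big\{(v_{i_1},\dots,v_{i_N}):\sum_ru_{i_r}\le N(\bar u+\varepsilon)\Big\}.$$
The right side is at most $N\{\mathbb EF(C_0(Z-Z'))+\bar u+\varepsilon\}$. On the left, the indices $i(\xi^r)$ are admissible with probability tending to one, and the maximum divided by $N$ is bounded in $L^2$. So the left side is at least $N\{\mathbb EF(\xi)+\bar u-o(1)\}$.

Thus $\mathbb EF(\xi)\le\mathbb EF(C_0(Z-Z'))$. Monotone convergence extends this to all convex $F$, and the theorem of Strassen (1965) gives the coupling. ∎

Write $\mathcal W=\mathcal W_p$ and $e_k=\{\mathbb E\,\mathcal W^p(\mu_k^\circ,\mu)\}^{1/p}$. The functional $\mathcal W^p$ is jointly convex and homogeneous in the mass, hence subadditive.

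**Lemma 3.** *For a probability measure $\alpha$ with finite $p$-th moment and $u\ge0$,*
$$\mathcal W(\alpha,\mu)\le p(1+u)^{1-1/p}\,\mathcal W(\alpha+u\mu,(1+u)\mu).$$
*Moreover, $e_m\le e_k\le p(m/k)e_m$ for $k\le m$.*

*Proof.* The triangle inequality through $\alpha+u\mu$ gives
$$(1+u)^{1/p}\mathcal W(\alpha,\mu)\le u^{1/p}\mathcal W(\alpha,\mu)+\mathcal W(\alpha+u\mu,(1+u)\mu).$$
The first claim follows from $(1+u)^{1/p}-u^{1/p}\ge(1+u)^{1/p-1}/p$.

Since $\mu_m^\circ$ is the average of its subsamples of size $k$, convexity gives $e_m\le e_k$. For the last inequality, take $\alpha=\mu_k^\circ$ and $1+u=m/k$. Then $(\alpha+u\mu)/(1+u)$ is the conditional mean of $\mu_m^\circ$ given its first $k$ points, and Jensen's inequality applies. ∎

**Upper bound.** Let $k=\lceil\gamma n\rceil$. If $k=1$, convexity gives the result. Otherwise $k\le2\gamma n$.

Fix points $y_1,\dots,y_k$ and let $\bar\eta=\frac1k\sum_j\delta_{y_j}$. An optimal coupling of $\mu$ and $\bar\eta$ is described by functions $h_j\ge0$ with $\sum_jh_j=1$ and $\mu(h_j)=1/k$. Put $\alpha=\sum_j\mu_n(h_j)\delta_{y_j}$. Transporting $\mu_n$ with the same functions gives
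$$\mathbb E\,\mathcal W^p(\mu_n,\alpha)\le\mathcal W^p(\mu,\bar\eta).\tag{5}$$

Let $\xi_j=k\mu_n(h_j)-1$. Then $\langle v,\xi\rangle=\sum_th(X_t)$ for $h=\frac kn\sum_jv_j(h_j-1/k)$. We have $\|h\|_\infty\le4\gamma\|v\|_\infty$ and $\mu(h^2)\le k\|v\|_2^2/n^2$, so Lemma 1 verifies the hypothesis of Lemma 2. Define
$$\eta=\frac1k\sum_j\mathbb E[Z_j\mid\xi]\,\delta_{y_j},\qquad\eta'=\frac1k\sum_j\mathbb E[Z'_j\mid\xi]\,\delta_{y_j}.$$
Then $\alpha+C_0\eta'=\bar\eta+C_0\eta$. In particular, $\eta$ and $\eta'$ have a common mass $s$, and
$$\mathcal W(\alpha+C_0s\mu,(1+C_0s)\mu)\le C_0^{1/p}\mathcal W(\eta',s\mu)+\mathcal W(\bar\eta,\mu)+C_0^{1/p}\mathcal W(\eta,s\mu).\tag{6}$$
The sum $\sum_jZ_j$ has mean $k$ and is independent of $D=Z/\sum_jZ_j$. By Jensen's inequality,
$$\mathbb E\,\mathcal W^p(\eta,s\mu)\le\mathbb E\,\mathcal W^p\Big(\sum_jD_j\delta_{y_j},\mu\Big),$$
and likewise for $\eta'$.

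On $\{s\le2\}$, we bound $\mathcal W(\alpha,\mu)$ by Lemma 3 and (6). The event $\{s>2\}$ has probability at most $e^{-k}\mathbb Ee^{ks/2}\le(2/e)^k$, and there we use $\mathcal W^p(\alpha,\mu)\le\sum_j\mathcal W^p(\delta_{y_j},\mu)$. Together with (5), this gives
$$\mathbb E\,\mathcal W^p(\mu_n,\mu)\le C_p'\Big\{\mathcal W^p(\bar\eta,\mu)+\mathbb E\,\mathcal W^p\Big(\sum_jD_j\delta_{y_j},\mu\Big)+(2/e)^k\sum_j\mathcal W^p(\delta_{y_j},\mu)\Big\}.$$

Now average over independent $y_j\sim\mu$. The first term becomes $e_k^p$. By (1), the second becomes the expected cost between two independent samples of size $k$, which is at most $2^pe_k^p$. By Lemma 3, the third is at most $(2/e)^kk(pk)^pe_k^p$, and its coefficient is bounded in $k$.

**Lower bound.** Take the sticky chain with rate $\gamma$, and let $M$ be its number of blocks. Given $M$, the block lengths are exchangeable and independent of the states. Jensen's inequality therefore gives $\mathbb E\,\mathcal W^p(\mu_n,\mu)\ge\mathbb E[e_M^p]$. As $\mathbb EM\le2k$, Markov's inequality and Lemma 3 bound this below by $\frac12e_{4k}^p\ge\frac12(4p)^{-p}e_k^p$. ∎

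### A.2 Proof of Theorem 2

Expander walks nearly preserve the probabilities of product sets with large sides. This principle comes from derandomization (Impagliazzo, Nisan and Wigderson, 1994; Alon et al., 1995). We show that the assignment problem decomposes into such sets. A *line* in $\mathcal X^n$ is obtained by fixing all coordinates but one.

**Lemma 4.** *Let $c_1,\dots,c_n:\mathcal X\to\{-N,\dots,N\}$ be measurable. There is a finite partition of $\mathcal X^n$ into measurable product sets such that the assignment cost $\min_\pi\sum_ic_{\pi(i)}(x_i)$ is constant on each set, and every line meets at most $n^2(2N+1)^2$ sets.*

*Proof.* Add a target $0$ with $c_0=0$. Choose $\varepsilon_{ij}\in(0,1/n)$ that, together with $1$, are linearly independent over $\mathbb Q$. Consider the transportation problem with $n$ sources of supply $n+1$, with $n+1$ targets of demand $n$, and with costs $c_j(x_i)+\varepsilon_{ij}$.

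The vertices of the feasible polytope are integer matrices, so their costs are distinct and the optimum is unique. Its support is a forest. A component with $r$ sources and $r'$ targets has $r(n+1)=r'n$, so the support is a spanning tree with $2n$ edges. Every source needs at least two edges, hence has exactly two.

Call this tree, together with the values $c_j(x_i)$ on its edges, the *certificate* of $x$. It determines dual variables $u_i,v_j$ with $v_0=0$. By duality and uniqueness, $x'$ has the same certificate if and only if
$$c_j(x_i')+\varepsilon_{ij}\ge u_i+v_j\quad\text{for all }i,j,\text{ with equality on the tree.}$$
Each condition involves a single coordinate, so the certificates partition $\mathcal X^n$ into product sets.

Root the tree at target $0$ and match each source to its child. This assignment uses only tight edges, so it is optimal for the perturbed costs. The total perturbation of any assignment lies in $(0,1)$, so it is also optimal for the integer costs. The certificate thus determines the assignment cost.

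Finally, let $x,x'$ differ only in coordinate $i$, and suppose that their certificates have the same two edges at $i$, with the same values. Each of the two optimal plans then has the same cost under $x$ as under $x'$. By uniqueness the plans coincide, and so do the certificates. A line therefore meets at most $\binom{n+1}2(2N+1)^2$ sets. ∎

**Lemma 5.** *Consider a finite partition of $\mathcal X^n$ into measurable product sets, of which every line meets at most $M$. The law of the set containing $(X_1,\dots,X_n)$ is within total variation distance $6\lambda nM$ of its law under $\mu^{\otimes n}$.*

*Proof.* Let $B=B_1\times\dots\times B_n$ with $p_i=\mu(B_i)>0$, and put $\eta_i=2\lambda/\sqrt{p_ip_{i+1}}$. We claim that
$$\mathbb P(X_{1:n}\in B)\ge\mu^{\otimes n}(B)\Big(1-3\sum_i\eta_i\Big).\tag{7}$$
We may assume that every $\eta_i\le1/3$. Let $h_i$ be the $\mu$-density of $X_i$ given $X_1\in B_1,\dots,X_i\in B_i$. Suppose that $\|h_i\|_2\le2p_i^{-1/2}$, which holds for $i=1$. Since $\|P^*h_i-1\|_2\le\lambda\|h_i\|_2$, the conditional probability of $X_{i+1}\in B_{i+1}$ is at least $p_{i+1}(1-\eta_i)$. Also
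$$\|h_{i+1}\|_2\le\frac{1+\eta_i}{1-\eta_i}\,p_{i+1}^{-1/2}\le2p_{i+1}^{-1/2}.$$
Induction proves (7).

Now $\sum_i\eta_i\le2\lambda\sum_i1/p_i$. For each $i$, the sum of $\mu^{\otimes n}(B)/p_i$ over the sets of positive measure is at most the expected number of sets met by a random line in direction $i$. This is at most $M$. Summing the deficits in (7) proves the lemma. ∎

We turn to the theorem. The cases $\sigma=0$ and $\lambda=0$ are trivial, so normalize $c$ to have mean zero and variance one. Put $\varepsilon=3n\lambda^{1/6}$ and $N=\lfloor n/\varepsilon^2\rfloor$. Let $\tilde c$ be a nearest point to $c$ in $\varepsilon\{-N,\dots,N\}$. Then
$$|c-\tilde c|\le\varepsilon+(|c|-n/\varepsilon)_+,$$
and the last term has mean at most $\varepsilon/(4n)$. Every pair $(X_i,Y_j)$ has law $\mu\otimes\nu$. Summing over the $n^2$ pairs and dividing by $n$ gives $\mathbb E|\mathcal T_c-\mathcal T_{\tilde c}|\le5\varepsilon/4$ under either sampling scheme.

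Replace the chains by independent samples one at a time, conditioning on the other sample. By Lemmas 4 and 5, the law of $\mathcal T_{\tilde c}$ changes by at most $12\lambda n^3(2N+1)^2$ in total variation. Since $|\mathcal T_{\tilde c}|\le\varepsilon N$, the 1-Wasserstein distance between the two laws of $\mathcal T_c$ is at most
$$\tfrac52\varepsilon+24\,\varepsilon N\lambda n^3(2N+1)^2\le\tfrac52\varepsilon+216\,\lambda n^6\varepsilon^{-5}\le9n\lambda^{1/6}.\qquad∎$$

### A.3 Proof of Theorem 3

**Claim (i).** Let $\mu_{i,n}$ have $i$ independent atoms from $\mu$, with weights proportional to a uniformly random composition of $n$ into $i$ positive parts. This is the law of $\mu_n$ given that there are $i$ blocks. Define $\nu_{j,n}$ likewise, and let $S(i,j)=\mathbb E\,\mathcal T_c(\mu_{i,n},\nu_{j,n})$. Let $q(r\mid i,j)$ be the law of $R$ given the two block counts. We must show that
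$$S(i,j)=\sum_rq(r\mid i,j)\,\tau_r.\tag{8}$$

A uniform point of the simplex is given by the spacings of $n-1$ uniform points in $[0,1]$. Merging its coordinates along a uniform composition into $j$ parts retains $j-1$ of these points at random, so it again gives a uniform point of a simplex. Applying (1) at size $n$, and then backwards at size $j$, gives
$$\mathbb E\,\mathcal T_c(\alpha_n^\circ,\nu_{j,n})=\mathbb E\,\mathcal T_c(\alpha_j^\circ,\nu_j^\circ)\tag{9}$$
whenever $c\in L^1(\alpha\otimes\nu)$. Exchanging the roles of the marginals gives
$$\mathbb E\,\mathcal T_c(\mu_{r,j},\nu_j^\circ)=\tau_r.\tag{10}$$

Now let $\alpha$ have $m$ labelled independent atoms from $\mu$, with weights uniform on the simplex. The label counts in $n$ draws from $\alpha$ are uniform over all nonnegative integer vectors with sum $n$. Let $p_n(i\mid m)$ be the probability that exactly $i$ labels appear. On this event, $\alpha_n^\circ$ has the law of $\mu_{i,n}$. So (9) and (10) give
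$$\sum_ip_n(i\mid m)\,S(i,j)=\sum_rp_j(r\mid m)\,\tau_r.$$
By exchangeability, the first $j$ draws are a uniform subsample of the $n$ draws. Hence
$$p_j(r\mid m)=\sum_ip_n(i\mid m)\,q(r\mid i,j).$$
The matrix $\{p_n(i\mid m)\}_{i,m\le n}$ is triangular with positive diagonal. Inverting it proves (8).

**Claim (ii).** Write $P=a\Pi+(1-a)\tilde P$, where $\tilde P$ preserves $\mu$. Given the times at which $\Pi$ is used, the blocks are independent and every state has law $\mu$. Replace all states in each block by one of them, chosen uniformly. The result is a sticky chain whose empirical measure has conditional mean $\mu_n$. Do the same for the second chain, and apply Jensen's inequality and (i).

**Claim (iii).** The number of chosen times is $1+\mathrm{Bin}(n-1,b)$. At the price of changing $R$ by at most one, we may instead choose each time independently with probability $b$. The probability that $t$ is the first chosen time in its block converges geometrically, as $t$ grows, to
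$$ab\sum_{l\ge0}\{(1-a)(1-b)\}^l=(1/a+1/b-1)^{-1}.$$
The number of such times is a function of $2n-1$ independent Bernoulli variables, each of which changes it by at most one. The bounded differences inequality concludes. ∎

### A.4 Proof of Corollary 1

By Brenier's theorem, $T=\nabla\varphi$ for a convex $\varphi$, and $T$ is a bijection between sets of full measure. So $X_t'=T^{-1}(Y_t)$ is a stationary chain with marginal $\mu$, acceptance rate $b\circ T$, and the same $\gamma$ and $\lambda$ as $P'$. Let $\mu_n'$ be its empirical measure. Define
$$\kappa(x,x')=2\{\varphi(x)-\varphi(x')-\langle Tx',x-x'\rangle\}\ge0,$$
and let $\phi=\|\cdot\|^2-2\varphi$ and $\psi=\|\cdot\|^2-2\varphi^*$.

Both $\varphi$ and $\varphi^*$ have affine minorants, and $\varphi(x)+\varphi^*(Tx)=\langle x,Tx\rangle$. Therefore
$$|\phi(x)|+|\psi(Tx)|\le C(1+\|x\|^2+\|Tx\|^2).\tag{11}$$
Since $\|x-Tx'\|^2=\kappa(x,x')+\phi(x)+\psi(Tx')$,
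$$\mathcal W_2^2(\mu_n,\nu_n)-\mathcal W_2^2(\mu,\nu)=\mathcal T_\kappa(\mu_n,\mu_n')+(\mu_n-\mu)\phi+(\nu_n-\nu)\psi.\tag{12}$$
With $z(x)=(x+Tx)/2$, we have
$$\kappa(x,x')\le\kappa(x,x')+\kappa(x',x)=2\langle x-x',Tx-Tx'\rangle\le2\|z(x)-z(x')\|^2.\tag{13}$$
The map $z$ is injective, so $z(X_t)$ and $z(X_t')$ are Markov chains with marginal $\rho$ and gaps at least $\gamma$. Take expectations in (12), then apply (13), the triangle inequality and Theorem 1. ∎

### A.5 Proof of Theorem 4

We keep the notation of Appendix A.4 and put $\lambda=\lambda(P)\vee\lambda(P')<1$. Summing covariances gives
$$\operatorname{Var}\{\mu_n(h)\}\le\frac{2\mu(h^2)}{(1-\lambda)n}.\tag{14}$$
Applying $\langle1_E,P1_E\rangle\le\mu(E)^2+\lambda\mu(E)$ to sets of arbitrarily small measure shows that $a\ge1-\lambda$ almost surely. The same statements hold for the second chain.

By (11), $\phi$ and $\psi$ have finite moments of order $p=2\wedge(q/2)>d/(d-2)$. Truncating at $n^{1/p}$ and using (14), the linear terms in (12) are $O(n^{1/p-1})=o(n^{-2/d})$ in $L^1$.

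By Alexandrov's theorem (Villani, 2009, Theorem 14.25), $\mu$-almost every $x$ is interior to the domain of $\varphi$ and has a symmetric matrix $A(x)$ such that
$$\sup_{y\in\partial\varphi(x+h)}\|y-Tx-A(x)h\|=o(\|h\|).\tag{15}$$
Moreover, $f=(g\circ T)\det A$ holds $\mu$-almost everywhere (McCann, 1997), so $A\succ0$. It remains to prove that, in $L^1$,
$$n^{2/d}\,\mathcal T_\kappa(\mu_n,\mu_n')\to\beta_dJ,\qquad J=\int\theta^{2/d}f^{1-2/d}(\det A)^{1/d}dx.$$
By Cauchy–Schwarz, $J^2\le C\int f^{1-2/d}\int g^{1-2/d}$. This is finite by Hölder's inequality and (A1).

#### A.5.1 Local limits

Lemma 6 uses the block method for rare events (Hsing, Hüsler and Leadbetter, 1988).

**Lemma 6.** *Let $\mu(E_n)=O(1/n)$ and suppose that*
$$\varrho_n(E_n):=n\sum_{1\le t\le\sqrt n}\mathbb P(X_0\in E_n,\ X_t\in E_n,\ X_t\ne X_0)\to0.$$
*If $h_n\ge0$ vanishes outside $E_n$, then*
$$\mathbb Ee^{-\sum_{t=1}^nh_n(X_t)}=e^{-I_n}+o(1),\qquad I_n=n\int\frac{a(1-e^{-h_n})}{1-(1-a)e^{-h_n}}\,d\mu.$$

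*Proof.* Split time into intervals of length $m=\lfloor\sqrt n\rfloor$, separated by gaps of length $\lceil\log^2n\rceil$. Discarding the $o(n)$ times outside these intervals changes the expectation by $o(1)$. Treating the intervals as independent changes it by $O(\sqrt n\,\lambda^{\log^2n})=o(1)$. On one interval,
$$1-e^{-\sum_{t\le m}h_n(X_t)}=\sum_{t\le m}\big(1-e^{-h_n(X_t)}\big)e^{-\sum_{t<u\le m}h_n(X_u)}.$$
Let $H_t$ be the number of further steps for which the chain stays at $X_t$. By (A2), the $t$-th term equals $(1-e^{-h_n(X_t)})e^{-H_th_n(X_t)}$, except possibly when $X_t\in E_n$ and either $H_t>m-t$ or a different later state in the interval lies in $E_n$. These exceptions contribute at most
$$m\varrho_n(E_n)/n+\mu(E_n)/(1-\lambda)=o(m/n)$$
in expectation. Since $\mathbb P(H_t=l\mid X_t=x)=a(x)\{1-a(x)\}^l$, each interval contributes a factor $1-(m/n)\{I_n+o(1)\}$. As $I_n$ is bounded, multiplying these factors proves the lemma. ∎

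Let $\Xi_{s,a}$ consist of a $\mathrm{Poisson}(as)$ number of uniform points in $[0,1]^d$, each repeated an independent geometric number of times with mean $1/a$. Its Laplace exponent has the form of $I_n$, with $n\mu$ replaced by $s$ times Lebesgue measure.

For two finite point configurations in the cube, define two costs:

- $\mathsf N$ is the least total squared length of a matching that exhausts the smaller configuration.
- $\mathsf D$ is the least cost of a partial matching, where each unmatched point $u$ pays $\ell(u)^2$.

Both are continuous in the positions, and both change by at most $d$ when a point is added.

**Lemma 7.** *For $\mathsf F\in\{\mathsf N,\mathsf D\}$, let $\Phi_{\mathsf F}(s,a,b)=\mathbb E\,\mathsf F(\Xi_{s,a},\Xi'_{s,b})$, with independent configurations. Uniformly over $a,b\in[1-\lambda,1]$, as $s\to\infty$,*
$$s^{2/d-1}\Phi_{\mathsf F}(s,a,b)\to\beta_d\,(1/a+1/b-1)^{2/d}.$$

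*Proof.* We can realize $\Xi_{s,a}$ as the first $\mathrm{Poisson}(as)$ blocks of a sticky chain on the cube. Its size has mean $s$ and variance $O(s)$. Replacing both configurations by the first $\lceil s\rceil$ states of their chains thus changes the expectation by $O(\sqrt s)=o(s^{1-2/d})$.

For configurations of equal size, $\mathsf N$ and $\mathsf D$ are the assignment costs for the two cost functions in (2). By Theorem 3(i), the new expectation is $\lceil s\rceil\mathbb E[\tau_R]$. Now apply (2) and Theorem 3(iii). ∎

#### A.5.2 Localization

Fix $\varepsilon\in(0,1)$. By Egorov's theorem, inner regularity and the almost everywhere finiteness of the maximal function, we can choose finitely many disjoint compact sets $K_j$ and matrices $A_j\succ0$ such that:

- $\mu(\bigcup_jK_j)>1-\varepsilon$;
- $K_j$ is interior to the domain of $\varphi$, and (15) holds uniformly on it;
- on $K_j$, we have $f>0$ and $A_j\preceq A(x)\preceq(1+\varepsilon)A_j$;
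- $\mu(B(x,r))\le C_\varepsilon r^d$ for all $x\in K_j$ and $r>0$.

Fix $L\ge1$ and let $r=Ln^{-1/d}$. We take limits in the order $n\to\infty$, $L\to\infty$, $\varepsilon\to0$.

The *cells* of $K_j$ are the sets $Q=rA_j^{-1/2}(m+[0,1)^d)$, with $m\in\mathbb Z^d$, that meet $K_j$. Choose a point $x_Q\in Q\cap K_j$ in each. For large $n$, all cells are disjoint and there are at most $C_\varepsilon nL^{-d}$ of them. Map each cell affinely to the unit cube, and let $\mathsf N_Q,\mathsf D_Q$ be the costs of the images of the points $X_t,X_t'$ in $Q$.

If $x,x'$ lie in one cell and have images $u,u'$, then integrating (15) gives, uniformly,
$$r^2\|u-u'\|^2-o(r^2)\le\kappa(x,x')\le(1+\varepsilon)r^2\|u-u'\|^2+o(r^2).$$

Otherwise, let $G(t)=\varphi(x'+t(x-x'))$. Suppose that the segment leaves the cell of $x'$ at time $t_1$ and enters the cell of $x$ at time $t_2\ge t_1$. Set $t_1=0$ or $t_2=1$ if the corresponding point lies in no cell. By convexity and (15),
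$$\kappa(x,x')\ge2\int_0^{t_1}\{G'(t)-G'(0)\}dt+2\int_{t_2}^1\{G'(t)-G'(t_2+)\}dt\ge r^2\{\ell(u')^2+\ell(u)^2\}-o(r^2),$$
where a point outside the cells contributes zero.

Restricting an optimal assignment to each cell gives a lower bound on $\mathcal T_\kappa$. Matching within the cells first gives an upper bound. Together,
$$\frac{L^2}n\sum_Q\mathsf D_Q-o(1)\le n^{2/d}\mathcal T_\kappa(\mu_n,\mu_n')\le(1+\varepsilon)\frac{L^2}n\sum_Q\mathsf N_Q+n^{2/d}\mathcal T_\kappa(\alpha,\alpha')+o(1).\tag{16}$$
Here $\alpha\le\mu_n$ and $\alpha'\le\mu_n'$ are the parts left unmatched, and the $o(1)$ terms are deterministic.

#### A.5.3 The unmatched points

By (14) and Cauchy–Schwarz, the expected unmatched mass inside the cells is at most $C_\varepsilon L^{-d/2}$. Let $z_n=z(x_Q)$ on each cell $Q$, and $z_n=z$ elsewhere. By (15), $\|z_n-z\|\le C_\varepsilon r$. So (13) gives
$$\mathbb E\,\mathcal T_\kappa(\alpha,\alpha')\le C_\varepsilon r^2L^{-d/2}+6\,\mathbb E\,\mathcal W_2^2(z_n\#\alpha,\ z_n\#\alpha').$$

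Let $\zeta=z_n\#(\alpha-\alpha')$. Its expected total variation is at most $\omega=2\varepsilon+C_\varepsilon L^{-d/2}$. Matched pairs cancel under $z_n$, so we also have $\zeta=z_n\#(\mu_n-\mu_n')$.

Fournier and Guillin (2015, Lemmas 5 and 6) give the deterministic bound
$$\mathcal W_2^2(z_n\#\alpha,\ z_n\#\alpha')\le C\sum_{i\ge0}4^i\sum_{l\ge0}4^{-l}\sum_{F\in\mathcal P_l}|\zeta(2^iF\cap S_i)|.$$
Here $\mathcal P_l$ partitions $S_0=(-1,1]^d$ into $2^{ld}$ equal cubes, and $S_i=2^iS_0\setminus2^{i-1}S_0$ for $i\ge1$.

For large $n$, we have $\mu(z_n\in S_i)\le p_i:=C2^{-iq}$, with $C$ independent of $\varepsilon$ and $L$. By (14), the innermost sum has expectation at most
$$C\min\{\omega,\ p_i,\ 2^{ld/2}(p_i/n)^{1/2}\}.$$
Since $d>4$, we have $\sum_l4^{-l}\min(u,2^{ld/2}v)\le Cu^{1-4/d}v^{4/d}$. Therefore
$$\limsup_{n\to\infty}n^{2/d}\,\mathbb E\,\mathcal T_\kappa(\alpha,\alpha')\le C_\varepsilon L^{2-d/2}+C\sum_i4^i(\omega\wedge p_i)^{1-4/d}p_i^{2/d}.\tag{17}$$
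Assumption (A1) gives $\sum_i4^ip_i^{1-2/d}<\infty$. By dominated convergence, the right side of (17) vanishes as $L\to\infty$ and then $\varepsilon\to0$.

#### A.5.4 Summing over cells

Fix $j$. Let $Q(x)$ be the cell containing $x\in K_j$, and let $v_j=n|Q|=L^d(\det A_j)^{-1/2}$. We first claim that
$$\iint_{K_j^2}\varrho_n\big(Q(x)\cup Q(\tilde x)\big)\,dx\,d\tilde x\to0.\tag{18}$$
Transitions from one of the two cells to the other contribute at most $2n^{3/2}|Q|^2\to0$. Returns to the same cell contribute at most
$$2|K_j|v_j\sum_{t\le\sqrt n}\min\Big\{\mathbb P(0<\|X_t-X_0\|\le C_\varepsilon r),\ \lambda^t+\max_Q\mu(Q)\Big\}.$$
The first entry of the minimum tends to zero for each fixed $t$, and $\max_Q\mu(Q)=O(1/n)$. This proves (18). The same argument applies to $(X'_t)$.

Every subsequence thus has a further subsequence along which Lemma 6 applies to $Q(x)\cup Q(\tilde x)$, for both chains and almost every $(x,\tilde x)$. Take $x\ne\tilde x$ to be Lebesgue points of $f$, $a$ and $b\circ T$. Convergence of Laplace functionals shows that the four rescaled configurations converge jointly to independent limits. The limits in $Q(x)$ are $\Xi_{v_jf(x),a(x)}$ and $\Xi'_{v_jf(x),b(Tx)}$.

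For $\mathsf F\in\{\mathsf N,\mathsf D\}$ and $M<\infty$, it follows that the mean of $\int_{K_j}(\mathsf F_{Q(x)}\wedge M)\,dx$ converges and that its variance tends to zero. By (14), $\mathbb E[\mathsf F_Q^2]$ is bounded uniformly in $n$ and $Q$, so we may remove the truncation. Since $K_j$ is compact, the part of its cells outside $K_j$ has vanishing volume. Hence, in $L^1$,
$$\frac{L^2}n\sum_Q\mathsf F_Q\longrightarrow\sum_j\frac{L^2}{v_j}\int_{K_j}\Phi_{\mathsf F}\big(v_jf(x),a(x),b(Tx)\big)\,dx.$$

Lemma 7 and the bound $\Phi_{\mathsf F}\le2ds$ give $\Phi_{\mathsf F}\le Cs^{1-2/d}$ for all $s$. By dominated convergence, as $L\to\infty$ the right side tends to
$$\beta_d\sum_j\int_{K_j}\theta^{2/d}f^{1-2/d}(\det A_j)^{1/d}dx$$
for both choices of $\mathsf F$. This tends to $\beta_dJ$ as $\varepsilon\to0$. Together with (16) and (17), this completes the proof. ∎

## References

Alon, N., Feige, U., Wigderson, A. and Zuckerman, D. (1995). Derandomized graph products. *Comput. Complexity* 5.

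Barthe, F. and Bordenave, C. (2013). Combinatorial optimization over two random point sets. *Séminaire de Probabilités XLV*.

Boissard, E. and Le Gouic, T. (2014). On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Ann. Inst. H. Poincaré Probab. Statist.* 50.

Clozeau, N. and Mattesini, F. (2023). Annealed quantitative estimates for the quadratic 2D-discrete random matching problem. arXiv:2303.00353.

Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162.

Gelfand, I., Kapranov, M. and Zelevinsky, A. (1994). *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser.

Hsing, T., Hüsler, J. and Leadbetter, M. R. (1988). On the exceedance point process for a stationary sequence. *Probab. Theory Related Fields* 78.

Huesmann, M., Goldman, M. and Trevisan, D. (2024). Asymptotics for random quadratic transportation costs. Preprint.

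Huesmann, M. and Wachtel, A. (2026). Asymptotic transportation cost of the optimal matching subject to different boundary conditions. arXiv:2611.17066.

Impagliazzo, R., Nisan, N. and Wigderson, A. (1994). Pseudorandomness for network algorithms. *STOC*.

Kato, K. and Wang, B. (2026). Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.

Kloeckner, B. (2020). Empirical measures: regularity is a counter-curse to dimensionality. *ESAIM Probab. Stat.* 24.

León, C. and Perron, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.* 14.

Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.* 8.

Liu, J. (2025). Simple and sharp generalization bounds via lifting. Preprint.

McCann, R. (1997). A convexity principle for interacting gases. *Adv. Math.* 128.

Papp, T. P. and Sherlock, C. (2022). Centered plug-in estimation of Wasserstein distances. arXiv:2203.11627.

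Pearcy, C. (1966). An elementary proof of the power inequality for the numerical radius. *Michigan Math. J.* 13.

Riekert, A. (2022). Convergence rates for empirical measures of Markov chains in dual and Wasserstein distances. *Statist. Probab. Lett.* 189.

Roberts, G. and Rosenthal, J. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* 2.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.

Talagrand, M. (1994). The supremum of some canonical processes. *Amer. J. Math.* 116.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

van Handel, R. (2025). On the subgaussian comparison theorem. Preprint.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Xu, Y. (2026). Random matching between distinct distributions in two dimensions. arXiv:2610.40509.
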